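# Weak structured input can give subcritical neural chains heavy-tailed responses to transient perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-law correlations in neural activity can be inherited from unobserved input, so they do not show that a circuit is critical. Crosser and Brinkman proposed the trial-averaged response to a large perturbation as a test that input cannot confound. We prove that it can be confounded. We study chains of excitatory two-state neurons, isolated or weakly linked into a lattice, whose response to a saturating perturbation decays exponentially under every constant input. For any input amplitude, however small, and sufficiently strong coupling along the chains, we construct a stationary input under which the response lies between two prescribed, arbitrarily close power laws. A second input makes the response of a single neuron return to almost its full size at arbitrarily late times. This second result also holds for the Hawkes model of Crosser and Brinkman in one dimension, with strong synapses and a long membrane time constant. Finally, in strongly anisotropic lattices of two-state neurons, a weak periodic input sustains a nondecaying response at up to nearly twice the equilibrium critical temperature. All of these inputs are specially constructed, and none uses feedback from the network.

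---

Many statistical signatures of criticality in neural recordings can be reproduced by independent neurons that share latent input [1–3]. Crosser and Brinkman [4] proposed to avoid this ambiguity by exciting or suppressing the whole network and watching it relax. They argued that averaging over trials removes the influence of the input, so that only an intrinsically critical population should relax with a heavy tail. They supported this with a scaling theory and simulations, and expected the conclusion to extend to other networks.

There are good reasons to believe them. In a linear network the response is exactly independent of the input. In an Ising ferromagnet, no static field can increase the influence of boundary spins beyond its zero-field value [5]. The claim looks safest in one dimension, where Gray proved that every attractive nearest-neighbor system with positive, translation-invariant rates forgets its initial state [6]. The known one-dimensional noisy memories use operations that such a chain lacks: Cirel'son's inhomogeneous automaton exchanges neighboring bits [7], and Gács's automaton has a very large state space [8]. A bit also cannot be broadcast through a noisy two-dimensional grid whose vertices all apply the same two-input gate [9,10].

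In this work we show that the test nevertheless fails, even for a nearest-neighbor chain. A weak input that varies in space and time can move the boundaries between active and silent domains, and these motions can correct the errors caused by noise. Domain-wall logic [11], majority voting [12] and hierarchical error correction [7] are established ideas. So is the use of driving to create memory, by modulating a Hamiltonian [13] or by sliding two chains past each other [14]. Here the interactions stay fixed, only a small additive input varies, and signals cannot cross. The main new ingredient is an error-correcting circuit that works over unlimited distances under these constraints.

*Model.—* Each neuron has an independent rate-one Poisson clock, and each tick carries an independent uniform mark $U\in[0,1]$. Neuron $i$ spikes at a tick if $U<\phi(V_i)$, where $\phi(V)=(1+e^{-V})^{-1}$. We consider two ways of computing the potential $V_i$ from past spikes and an input $x_i(t)$.

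The *Hawkes chain* is the model of Ref. [4] on $\mathbb Z$, including its self-reset:

$$\tau\dot V_i=-V_i+\mathcal E+J(\dot n_{i-1}+\dot n_{i+1}-\dot n_i)+x_i(t).\tag{1}$$

Here $\dot n_i$ is the spike train, and we take $\mathcal E=-J/2$.

In the *two-state network*, $s_i=+1$ if the latest tick of neuron $i$ produced a spike and $s_i=-1$ otherwise. The neurons sit on $\mathbb Z^d$, viewed as a stack of rows parallel to the first axis $e_1$, and

$$V_i=J(s_{i-e_1}+s_{i+e_1})+J_\perp\sum_{j\perp i}s_j+x_i(t).\tag{2}$$

The sum runs over the $z=2(d-1)$ neighbors in other rows, and $J,J_\perp\ge0$. This is Glauber dynamics for an Ising ferromagnet with couplings $J/2$ and $J_\perp/2$. It has the advantage that subcriticality can be proved. We assume

$$(d-1)J_\perp e^{J}<1,\tag{3}$$

which holds automatically for $d=1$.

The perturbation is saturating: at time $t_0$ every neuron is set to $+1$, or every neuron to $-1$. The differential response is

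$$D_i(t_0,t)=\tfrac12\left(\mathbb E^+s_i(t)-\mathbb E^-s_i(t)\right).$$

For a random input that is stationary in space and time and independent of the clocks, $R(t)$ denotes the average of $D_0(0,t)$ over the input. This is the trial- and population-averaged response. In the Hawkes chain we set all $V_i(0)=\pm J/2$ and define $D_0(0,t)=\mathbb E^+\phi(V_0(t))-\mathbb E^-\phi(V_0(t))$.

*Results.—* Known results show that a network obeying (3) is subcritical in a strong sense (see the End Matter).

**Proposition 1.** *Under (3), there are $C,c>0$ such that $D_i(0,t)\le Ce^{-ct}$ for every time-independent input and all $i$ and $t$.*

No tuning of the biases, even neuron by neuron, brings such a network to criticality. Its response can still inherit a heavy tail from its input.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Consider a two-state network that obeys (3) and has $J\ge J_0(\epsilon,\delta)$. For every $\alpha>0$ there is a stationary, mean-zero input with $|x_i(t)|\le\epsilon$ such that, for some $c,C>0$,*

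$$c\,t^{-\alpha-\delta}\le R(t)\le C\,t^{-\alpha}\qquad(t\ge1).$$

In particular, a single chain can imitate the relaxation exponent of the three-dimensional Ising class to any prescribed accuracy. With a frozen input, the response of an individual neuron need not decay at all.

**Theorem 2.** *Let $0<\epsilon\le1/8$ and $J\ge J_0(\epsilon)$. There is a deterministic input for which*

$$\limsup_{t\to\infty}D_0(0,t)\ge1-\epsilon$$

*in each of the following cases:*

*(a) the two-state network under (3), with $|x_i(t)|\le\epsilon$;*

*(b) the Hawkes chain with $\tau\ge\tau_0(\epsilon,J)$, with $|x_i(t)|\le\epsilon J$.*

In case (a) with $d=1$, the flip rates stay within a factor $e^{\pm\epsilon}$ of those of the homogeneous Ising chain. Gray's theorem therefore fails under arbitrarily small perturbations that depend on both space and time.

The inputs in Theorems 1 and 2 contain arbitrarily long timescales. Once the rows interact, a periodic input is enough.

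**Theorem 3.** *Let $d\ge2$, $\epsilon\in(0,1)$ and $1<\gamma<2$. Consider the two-state network with $J_\perp=e^{-\gamma J}$ and $J\ge J_0(d,\epsilon,\gamma)$. There is an input with $|x_i(t)|\le\epsilon$, periodic in space and with some period $P$ in time, such that $D_0(0,kP)\ge3/4$ for all integers $k\geq 0$. If the input is given a uniformly random space-time phase, then $\inf_tR(t)>0$.*

For any fixed $\lambda<\gamma$ and large $J$, condition (3) survives when both couplings are multiplied by $\lambda$. The driven ferromagnet thus retains its initial state above $\lambda$ times its Curie temperature, and $\lambda$ can be arbitrarily close to $2$.

*Mechanism.—* When $J$ is large, new domains rarely nucleate, while existing domain boundaries move under weak input (Appendix A). By steering boundaries, the input can move and copy a bit and can take the majority of three adjacent bits. Each such operation fails with a small probability $p$ (Appendix B).

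To protect a bit, we split it into three strands, protect each strand in the same way, and recombine them by majority. If each strand consists of a bounded number of protected segments, the total failure probability stays below $3p$ at every depth of nesting. The difficulty is geometric. Strands start from one point, move at bounded speed and cannot cross, yet each needs room for its own descendants. Appendix C solves this by using shorter segments wherever room is scarce. The result is a reliable wire of arbitrary duration, from which Theorems 1 and 2 follow (Appendix D).

For Theorem 3, a domain boundary in one row is used to sense the state of the neighboring rows, with a bias of order $J_\perp$. Majority voting amplifies this bias whenever it greatly exceeds $p$, which is of order $e^{-2J}$ up to powers of $J$. Equilibrium order requires the much larger value $J_\perp\gtrsim e^{-J}$. The amplified readings run a stable cellular automaton (Appendix E).

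*Discussion.—* Averaging over trials does not remove the input from the response of a nonlinear network, because the input affects how long a perturbation survives. A heavy-tailed response therefore describes the network together with its input. Attributing it to the network alone requires an assumption about the input. By Proposition 1, an input that is constant within each trial is harmless for the networks studied here. Weakness, stationarity and periodicity are not sufficient assumptions.

These results have limits. The inputs are engineered, and the constants in the lower bounds on $R(t)$ may be very small. We do not treat the particular latent process or the isotropic three-dimensional lattice simulated in Ref. [4], so we contradict the general principle proposed there and not the simulations. For the Hawkes chain we prove only Theorem 2(b). We do not prove that it is subcritical under constant input, although this is expected in one dimension. It remains open whether natural inputs can produce the same effects.

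## End matter

*Coupling.—* Run the two perturbations of the two-state network with the same clocks and marks. Updates preserve the order of configurations, so

$$D_i(t_0,t)=\mathbb P\left(s_i^+(t)\ne s_i^-(t)\right),\qquad D_i(t_0',t)\ge D_i(t_0,t)\quad(t_0\le t_0'\le t).\tag{4}$$

Influence travels along sequences of ticks at neighboring sites. The usual path count shows that, except with probability $Ce^{-t}$, all such sequences that reach the origin during $[0,t]$ stay within distance $Ct$ of it. This also defines both models in infinite volume.

*Response under constant input.—* We prove Proposition 1 from three results about ferromagnets on finite graphs. For a site $v$ and a site $u$ at distance $\varrho$ from it, let $a_u$ be the largest change in $\mathbb P(s_v=+1)$ caused by flipping $u$ in a boundary condition on the sphere of radius $\varrho$.

First, suppose that $\sum_ua_u\le1/4$ for every $v$. Then $\max_iD_i$ halves within a time that depends only on $\varrho$, the maximal degree and the largest coupling, whatever the fields (Ref. [15], Theorem 3, Lemma 2 and Eq. (15)).

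Second, the influence of a pinned spin is largest when all other fields, including infinite ones, vanish [5]. Hence $a_u$ is at most the zero-field correlation $\langle s_us_v\rangle$.

Third, this correlation is at most the sum over self-avoiding paths from $v$ to $u$ of the product of the hyperbolic tangents of the couplings [16]. The possible runs of a path within one row have total weight $1+2\sum_{n\ge1}\tanh^n(J/2)=e^J$. Therefore

$$\sum_u\langle s_us_v\rangle\le e^J\sum_{k\ge0}\left(zJ_\perp e^J/2\right)^k,$$

which converges under (3). Some fixed $\varrho$ thus works in every finite box, and we let the box grow. ∎

# Supplemental Material

Constants $c,C$ may change from line to line. In Appendices A–C they do not depend on $J$ or $\tau$ unless stated otherwise.

## Appendix A: Steering domain boundaries

We measure distance along a row in *units* of $w$ neurons and divide time into *steps* of duration $T$. In the two-state network, neuron $i$ is in state $\sigma\in\{+,-\}$ if $s_i=\sigma$, and we put $h=\epsilon$. In the Hawkes chain, it is in state $\sigma$ if $\sigma V_i\ge J/4$, and we put $h=\epsilon J$. We assume $|x_i(t)|\le h$ at all times.

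The *claim* $[a,b]^\sigma$ says that all neurons $aw\le i\le bw$ of a given row are in state $\sigma$. Here $a$ and $b$ are integers with $4\le b-a\le L$, and $L$ is an absolute constant large enough for the finitely many gates used below.

**Lemma 1.** *For large $J$, and for large $\tau$ in the Hawkes chain, one can choose $w$ and $T$ and assign to each claim and step a failure event, determined by the clocks and marks, with the following property. Suppose that $[a,b]^\sigma$ is true at the start of the step, and that $x=\sigma h$ within three units of $a$ and of $b$ during the step. If there is no failure, then $[a-1,b+1]^\sigma$ is true at the end of the step. Moreover:*

*(i) In the two-state network under (3), the failure event depends only on the ticks in $[a-4,b+4]$ in that row and step, and it has probability at most $CJ^4e^{-2J}$. Without failure, the neurons of $[a+1,b-1]$ remain in state $\sigma$ throughout the step.*

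*(ii) In the Hawkes chain, certain pairs (neuron, step) are declared defective, and failure requires a defective pair in $[a-4,b+4]$ in that step. For any $\eta>0$ and sufficiently large $\tau$, any $k$ given pairs are all defective with probability at most $\eta^k$.*

*Proof for the two-state network.* By symmetry take $\sigma=+$. Put $w=\lceil J^2\rceil$. By (3), the other rows contribute at most $zJ_\perp\le2e^{-J}\le\epsilon/2$ to $|V_i|$.

We follow an interval $[l,r]$ of neurons known to be $+$. An interior neuron has $V_i\ge2J-2$, so it remains $+$ at any tick with $U<1-e^{2-2J}$. Declare a failure if any tick in the region violates this inequality.

A neuron that has a $+$ neighbor in its row and receives input $\epsilon$ has $V_i\ge\epsilon/2$. It becomes $+$ at any tick with $U<\theta:=\phi(\epsilon/2)$. So we may increase $r$ by one when neuron $r+1$ ticks with $U<\theta$, provided we decrease $r$ by one when neuron $r$ ticks with $U\ge\theta$. Start $r$ at $bw$ and suppress increases beyond $(b+2)w$.

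Since $\theta>1/2$, this is a random walk with positive drift. Take $T=C_\epsilon w$ with $C_\epsilon$ large. Except with probability $Ce^{-cw}$, the walk never reaches $(b-1)w$ and ends at or beyond $(b+1)w$. Declare a failure otherwise, and treat $l$ symmetrically. The total failure probability is at most $C(e^{-cw}+w^2e^{-2J})\le CJ^4e^{-2J}$. ∎

*Proof for the Hawkes chain.* Put $w=1$, $v_i=V_i/J$ and $y_i=x_i/J$, and measure time in units of $\tau$, so that clocks tick at rate $\tau$. Write $f_i=\phi(Jv_i)$. Replacing spike trains by their rates gives

$$\dot v_i=-v_i-\tfrac12+y_i+f_{i-1}+f_{i+1}-f_i.\tag{A1}$$

We consider (A1) on the sites $a-3,\dots,b+3$, with arbitrary time-dependent rates in $[0,1]$ at the two sites just outside. The system is cooperative, since $\dot v_i$ increases with $v_{i\pm1}$. It is also symmetric under $(v,y,f)\mapsto(-v,-y,1-f)$, so we take $\sigma=+$.

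We first show that if initially $v_i\ge1/4$ on $[a,b]$ and $|v_i|\le5$ on all these sites, then $v_i>1/3$ on $[a-1,b+1]$ after a fixed time $T\ge1$. By comparison we may set the outside rates to zero and set $y_i=-\epsilon$ wherever it is not required to equal $\epsilon$. We may also start from the lower profile

$$v_i=\begin{cases}1/4,&a+2\le i\le b-2,\\ \epsilon/2,&i=a+1,\ b-1,\\ 0,&i=a,\ b,\\ -5,&\text{otherwise.}\end{cases}$$

As $J\to\infty$, the right side of (A1) has limit at least $1/4-\epsilon$, $\epsilon/2$, $\epsilon$ and $3$ in these four cases. For large $J$ the solution therefore increases to an equilibrium $v^*$.

Take any sequence $J\to\infty$ along which the equilibrium rates converge to limits $\bar f_i$. Then $\bar f_i=1$ on $[a+1,b-1]$. If $\bar f_i<1$, then $\limsup v_i^*\le0$. At a site with $y_i=\epsilon$, the equilibrium equation then gives

$$\bar f_i\ge\bar f_{i-1}+\bar f_{i+1}-\tfrac12+\epsilon.\tag{A2}$$

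Suppose that $\bar f_{i-1}=1>\bar f_i$ for some $b\le i\le b+2$. Then (A2) gives $\bar f_i\ge\bar f_{i+1}+\frac12+\epsilon$, so $\bar f_{i+1}<1$. Applying (A2) at $i+1$ gives $\bar f_{i+1}\ge\bar f_{i+1}+2\epsilon$, a contradiction.

The same argument applies on the left, so $\bar f_i=1$ on $[a-2,b+2]$. Hence $\liminf v_i^*\ge\frac12-\epsilon>\frac13$ on $[a-1,b+1]$. Only finitely many lengths $b-a$ occur, so for every large $J$ one time $T$ works for all of them.

We now fix $J$ and $T$ and control the noise. Let $Y_i(t)=\tau^{-1}\sum e^{-(t-t')}$, summed over the ticks $t'\in[0,t]$ of neuron $i$. Call a pair (neuron, step) *wild* if $Y_i>2$ at the start of the step. Solving (1) shows that $|v_i|\le5$ whenever $Y_{i-1},Y_i,Y_{i+1}\le2$.

The sum of $\tau Y_i$ over $k$ distinct pairs is a sum over ticks of a function $g$ with $0\le g\le2$ and total integral at most $k$. Here we used $T\geq 1$. The exponential Markov inequality for Poisson processes gives

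$$\mathbb P(\text{all $k$ pairs are wild})\le\exp\left(-\tfrac12k\tau+\tfrac12(e^{1/2}-1)k\tau\right)\le e^{-k\tau/6}.$$

Next divide the step and the range of marks into $m$ equal parts each. Call a pair *irregular* if the number of ticks in one of the $m^2$ rectangles differs from its mean by more than a fraction $1/m$. Distinct pairs are irregular independently, with a probability $\eta'$ that tends to zero as $\tau\to\infty$ for fixed $m$.

A pair is defective if it is wild or irregular. Any $k$ pairs are all defective with probability at most $2^k\max(e^{-\tau/6},\eta')^{k/2}$, which gives the bound in (ii).

Suppose that no neuron of $[a-4,b+4]$ is defective in the step. Then each $v_i$ with $a-3\le i\le b+3$ varies by $O(1/m)$ within each time slice, where constants now depend on $J$ and $T$. Its spike count in the slice, divided by $\tau$, equals $\int f_i\,dt+O(m^{-2})$. The two outside neurons contribute rates in $[0,1]$, up to the same error. Thus $v$ solves the integrated form of (A1) with error $O(1/m)$. For large $m$, Gronwall's inequality places it within $1/12$ of an exact solution. It therefore ends above $1/4$ on $[a-1,b+1]$. ∎

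## Appendix B: Gates

The input does not know which bit is present, so it must maintain claims of both signs at once. Lemma 1 permits the following operations on a list of claims.

- In one step, each endpoint may stay fixed or move by one unit in either direction.
- A claim may be replaced instantly by claims on subintervals.
- Two overlapping claims of the same sign may be united.

The only constraint is that endpoints of opposite sign stay at least eight units apart. We can then set $x=\sigma h$ within three units of each endpoint of sign $\sigma$, and $x=0$ elsewhere. In the absence of failures, every claim whose antecedents were true remains true.

A *register* at position $q$ *holds* $+$ if $[q-12,q+4]^+$ is true, and it holds $-$ if $[q-4,q+12]^-$ is true. It may hold neither. Its four endpoints satisfy the constraint.

*Moving and copying.* To move a register, translate all four endpoints together. To *widen* it, move the left pair leftward and the right pair rightward. If the register held $\sigma$, the interval between the two pairs is now in state $\sigma$. Taking subintervals gives several registers that hold $\sigma$.

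*AND and OR.* Take two adjacent registers and widen both. In the left one choose points $a_1<a_2<a_3<a_4$, eight units apart, and keep the claims $[a_1,a_4]^+$ and $[a_2,a_3]^-$. Choose $b_1<b_2<b_3<b_4$ and the corresponding claims in the right one.

Move $a_4$ rightward until it meets $b_1$, and unite the two $+$ claims. The claim $[a_1,b_4]^+$ is true if both registers held $+$. No $+$ endpoint now lies between $a_2$ and $b_3$. So we can extend each $-$ claim until it equals $[a_2,b_3]^-$, which is then true if either register held $-$.

A register inside $[a_2,b_3]$ now holds $+$ if both inputs held $+$, and holds $-$ if at least one held $-$. This is an AND gate. Exchanging signs gives an OR gate.

*Majority.* For three consecutive registers $A,B,C$, perform

$$(A,B,C)\to(A,\ A\vee B,\ B\vee C,\ C)\to(A,B',C)\to(A\wedge B')\vee(B'\wedge C),$$

where $B'=(A\vee B)\wedge(B\vee C)$. Only adjacent registers are combined. Checking the three pairs for each sign shows that if two inputs hold $\sigma$, then so does the output, whatever the state of the third.

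A *gate* is any one of these operations, padded by a bounded amount of moving or waiting. It uses a bounded number of applications of Lemma 1, and it *fails* if one of them does. We always place gates in disjoint space-time regions, including the four-unit margins. Lemma 1 then gives

$$\mathbb P(\text{$k$ given gates all fail})\le p^k.\tag{B1}$$

In the two-state network, gates fail independently and we can take $p=CJ^4e^{-2J}$. In the Hawkes chain, (B1) follows by choosing one defective pair in each gate, and $p\to0$ as $\tau\to\infty$.

## Appendix C: Reliable wires

We now measure distance in *cells* and time in *beats*. A cell is a large fixed number of units, and a beat is a large fixed number of steps. We choose them so that one beat suffices to do the following in order, rounding positions to the nearest unit:

1. Merge triples of registers at positions $q,q+1,q+2$ into $q$ by majority.
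2. Move all registers by at most four cells, preserving their order.
3. Split registers at positions $q$ into copies at $q,q+1,q+2$.

Distinct registers must be at least one cell apart before and after each operation. Linear interpolation preserves this separation during a move. If no merging or splitting is needed, the move takes up the spare time.

**Lemma 2.** *Fix an integer $\kappa\ge2$, and assume (B1) with $p\le p_0(\kappa)$. Let $n\ge2$, and let $\Gamma(0),\dots,\Gamma(n)$ be positions with increments at most one in absolute value. There is a circuit, called a wire, from a register at $\Gamma(0)$ at beat $0$ to a register at $\Gamma(n)$ at beat $n$, with the following properties.*

*(i) At beat $t$ its registers lie between $\Gamma(t)$ and $\Gamma(t)+3\min(t,n-t)^{1/\kappa}$.*

*(ii) Outside an event of probability at most $3p$, the last register holds whatever bit the first one held.*

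*(iii) If gates fail independently, then for each $t$ there is an event of probability at least $\frac12n^{-1/\kappa}$ on which the register at $\Gamma(t)$ holds whatever bit the first one held.*

*These events are determined by the gate failures up to the beat in question.*

*Proof.* For an interval $I$ of integers, let $\rho_I(t)$ be one plus the distance from $t$ to the nearer end of $I$. Then $\sum_I\rho_I^{-2}<4$. A *lens* is an interval $I$ with a profile $u:I\to[1,\infty)$ such that

$$u=1\text{ at both ends},\qquad|u(t+1)-u(t)|\le1,\qquad\sum_{t\in I}u(t)^{-2}\le8.\tag{C1}$$

A lens represents the period during which one strand is replaced by three, at spacing $u^{1/\kappa}$. The root lens is $I=\{1,\dots,n-1\}$ with $u=\rho_I$.

*Children of a lens.* Put $Q=3^\kappa$. Call $t\in I$ *idle* if $u(t)<Q$. By (C1) there are at most $8Q^2$ idle times, and they include both ends of $I$. The other times form at most $8Q^2$ intervals. Cut each of these, from left to right, into maximal pieces $I'$ with

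$$\sum_{t\in I'}u(t)^{-2}\le4Q^{-2}.$$

Each term is at most $Q^{-2}$. So every piece except the last in its interval has sum greater than $3Q^{-2}$, and there are at most $11Q^2$ pieces. Give each piece the profile

$$u'=\min(u/Q,\ \rho_{I'}).$$

The first two conditions in (C1) clearly hold for $u'$, and

$$\sum_{I'}(u')^{-2}\le Q^2\sum_{I'}u^{-2}+\sum_{I'}\rho_{I'}^{-2}\le8.$$

Thus each piece is again a lens. We repeat the construction inside it. The process terminates, because the maximum of the profile drops by a factor of at least $Q$ in each generation.

*Geometry.* Let $I_0\supset\dots\supset I_H$ be the lenses that contain $t$, and put $\Delta_j=u_j(t)^{1/\kappa}$. Then $\Delta_{j+1}\le\Delta_j/3$ and $\Delta_H\ge1$. At beat $t$ we place registers at

$$\Gamma(t)+\sum_{j=0}^Hk_j\Delta_j,\qquad k_j\in\{0,1,2\}.\tag{C2}$$

Downward induction on $j$ gives $2\sum_{m>j}\Delta_m\le\Delta_j-1$. The registers are therefore in lexicographic order and at least one cell apart. Their total width is less than $3\Delta_0$, which proves (i).

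The ends of a lens are idle, so they belong to none of its children. Between beats $t$ and $t+1$, therefore, at most one lens ends and at most one begins. Each is the deepest lens present and has spacing one at that moment. These changes are exactly the merges and splits allowed in a beat.

For a lens that persists from $t$ to $t+1$, the mean value theorem and $\kappa\ge2$ give

$$|\Delta_j(t+1)-\Delta_j(t)|\le\frac1{\min(\Delta_j(t),\Delta_j(t+1))}.$$

Starting from the deepest persisting lens, the right sides are at most $1,\frac13,\frac19,\dots$. Each register in (C2) thus moves by at most $1+2\cdot\frac32=4$ cells. The circuit can be realized by the gates of Appendix B.

*Reliability.* Each copy of a lens in the circuit consists of a split, three branches with disjoint gates, and a merge. Each branch is a series of at most $11Q^2$ child lenses and at most $19Q^2$ moves. Put $K=30Q^2$.

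Say that a branch fails if one of its components fails. Say that a lens fails if its split or merge fails, or if at least two branches fail. A lens that does not fail transmits the bit.

Let $F$ be the sum of $p^{|S|}$ over the minimal sets $S$ of gates whose failure makes a given lens or branch fail. By (B1), $F$ bounds the probability of failure. If $F\le3p$ for every child lens, then $F\le3Kp$ for each branch. The parent lens then has

$$F\le2p+3(3Kp)^2\le3p,$$

provided that $p\le p_0:=1/(27K^2)$. Induction from the childless lenses proves (ii).

For (iii) with $0<t<n$, follow the strand with all $k_j=0$. For each $j\le H$, we need the split of $I_j$ to work, together with the components of its leftmost branch completed by beat $t$. These $H+1$ conditions involve disjoint sets of gates. Each fails with probability at most $p+3Kp\le1/2$. Since $3^H\le n^{1/\kappa}$, they all hold with probability at least $2^{-H-1}\ge\frac12n^{-1/\kappa}$. The cases $t=0$ and $t=n$ are immediate. ∎

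## Appendix D: Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Take $\kappa=2$ and $n_m=2^mn_0$ for $m\geq 0$. Lay a wire along each path $\Gamma_m(t)=n_m-t$, $0\le t\le n_m$. These paths are parallel, and the $m$th wire has width at most $3\sqrt{n_m}$. The wires are therefore disjoint if $n_0$ is large.

The perturbation makes every initial register hold its sign. At beat $n_m$, the register at the origin holds that sign with probability at least $1-3p$. At these times $D_0\ge1-3p$ in the two-state network, and $D_0\ge\phi(J/4)-\phi(-J/4)-6p$ in the Hawkes chain. Both bounds exceed $1-\epsilon$ for the stated parameters. ∎

*Proof of Theorem 1.* Take an integer $\kappa\ge2/\delta$, and take $J$ large enough for Lemma 2. In this proof constants may depend on all fixed parameters.

Divide time into alternating *on* and *off* epochs. Their lengths are independent, and an epoch lasts $n\ge2$ beats with probability proportional to $n^{-2-\alpha}$. The mean length is finite, and we use the stationary version of this alternating renewal process in continuous time.

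During off epochs the input is zero. During an on epoch of length $n$, every row runs disjoint copies of the wire with constant $\Gamma$, repeated with a spatial period of at most $Cn^{1/\kappa}$. We shift this pattern uniformly at random, independently in each epoch. Finally we multiply the whole input by an independent random sign, which leaves $D$ unchanged by spin-flip symmetry. The input is stationary, has mean zero and is bounded by $\epsilon$.

*Lower bound.* Let $t$ be large. With probability at least $ct^{-\alpha}$, the times $0$ and $t$ lie in one on epoch of duration between $2t$ and $4t$, and $t$ falls within one time unit after a beat. Given this, the origin is the center of the leftmost register of a wire with probability at least $ct^{-1/\kappa}$.

By (4), moving the perturbation back to the start of the epoch can only decrease the response. By Lemma 2(iii), the two coupled networks then disagree at the origin at that beat with probability at least $ct^{-1/\kappa}$. With conditional probability at least $e^{-1}$, the origin does not tick between the beat and time $t$. Since $D\ge0$ for every input,

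$$R(t)\ge c\,t^{-\alpha-2/\kappa}\ge c\,t^{-\alpha-\delta}.$$

For bounded $t$ we use $R(t)\ge e^{-t}$.

*Upper bound.* Suppose that $[0,t]$ contains an off epoch of duration at least $\ell=A\log t$. By (4) and Proposition 1, each site disagrees at the end of that epoch with probability at most $Ce^{-c\ell}$. Finite propagation then gives $D_0(0,t)\le Ct^de^{-c\ell}+Ce^{-t}$. This is at most $Ct^{-\alpha}$ if $A$ is large.

It remains to bound the probability that there is no such epoch. The epoch containing time $0$ continues beyond $t/2$ with probability at most $Ct^{-\alpha}$. Put $m=\lceil(\log t)^{3+\alpha}\rceil$. The next $2m$ epochs last longer than $t/2$ in total with probability at most $Cm(t/m)^{-1-\alpha}=o(t^{-\alpha})$. The $m$ off epochs among them are all shorter than $\ell$ with probability at most $\exp(-cm\ell^{-1-\alpha})=o(t^{-\alpha})$. Hence $R(t)\le Ct^{-\alpha}$. ∎

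## Appendix E: Proof of Theorem 3

Here $p=CJ^4e^{-2J}=o(J_\perp)$, and constants may depend on $\epsilon$ and $d$. The input below has amplitude at most $\epsilon+zJ_\perp\le2\epsilon$, so it suffices to run the construction with $\epsilon/2$ in place of $\epsilon$. Every success event is determined by the ticks in the space-time region of the corresponding device. Devices in disjoint regions therefore succeed independently.

*Trees.* Wires with $\kappa=2$ let us lay out binary or ternary trees of gates of any depth, with leaves as far apart as we wish. Draw the edges as straight segments of slope $0$ or $\pm1$, with lengths growing geometrically toward the root. Edges that meet at a vertex separate linearly, while wire widths grow only as a square root. The wires are thus disjoint if we use ordinary moves within a fixed distance of each vertex. A vertex and its incident edges fail with probability at most $Cp$, uniformly in the depth.

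*Constants.* Whatever the past, a register holds $+$ after one step with some probability $g_0>0$. It is enough that each of its neurons ticks and that its last mark is below $\phi(-2J-1)$. Feed independent such registers into a binary tree of OR gates. The success probabilities at successive levels satisfy

$$g_{j+1}\ge(1-Cp)(2g_j-g_j^2).$$

Iteration of the right side converges from any positive value to a fixed point $1-O(p)$. A finite tree therefore produces a register that holds $+$ with probability $1-O(p)$. The same is true for $-$.

*A sensor.* Consider one row, and suppose that each of its $z$ neighboring rows has a register at position $0$. We construct a device with success events $G^+$ and $G^-$ such that:

- on $G^+$, its output holds $+$ if at least one neighboring register held $+$;
- on $G^-$, its output holds $-$ if all neighboring registers held $-$.

We will show that

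$$\mathbb P(G^\pm)\ge\tfrac12+cJ_\perp-Cp.\tag{E1}$$

In the sensing row, prepare a constant $+$ at position $-40$ and a constant $-$ at position $40$, in units. Widen the registers in the neighboring rows so that they cover $[-60,60]$ throughout the next two stages, using Lemma 1(i). These preparations fail with probability $O(p)$.

During both stages, apply the input $h_i+(z-1)J_\perp$ on $1-60w\le i\le60w$, where $h_{1-i}=-h_i$. In the first stage, $h_i=-\epsilon$ for $i\ge1$. In the second, $h_i=\epsilon$ for $1\le i\le20w$ and $h_i=-\epsilon$ for $i>20w$. Each stage lasts a sufficiently large fixed number of steps.

The offset $(z-1)J_\perp$ and the neighboring rows together contribute at least $J_\perp$ to $V_i$ if some neighboring row is $+$. They contribute exactly $-J_\perp$ if all are $-$. The two cases are related by the reflection $i\mapsto1-i$ and a spin flip, so we treat the first.

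As in Lemma 1, follow an interval $[l,r]$ known to be $+$, starting from $[-50w,-38w]$. Except with probability $O(p)$, no interior neuron flips and $l$ remains below $-49w$. The right end can be taken to be the walk with rates

$$r\to r+1:\ \phi(h_{r+1}+J_\perp),\qquad r\to r-1:\ 1-\phi(h_r+J_\perp),$$

with jumps out of $[-40w,40w]$ suppressed. Suppression at the right boundary only shrinks the interval. The left boundary is reached with probability at most $Ce^{-cw}$, and we count this as a failure.

In the first stage the walk drifts toward zero from both sides. Walks started at the two boundaries meet during the stage except with probability $Ce^{-cw}$. So the final law is within that distance of the reversible law

$$\pi(r)\propto e^{J_\perp r-\epsilon|r|}.$$

In the second stage the walk is driven away from zero, toward $\pm20w$. Let $\psi(r)$ be the probability that it ends at or beyond $13w$ when started from $r$, computed with $J_\perp$ replaced by zero in the rates. This replacement can only lower the probability. The function $\psi$ is increasing, and symmetry and the drift give

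$$1-Ce^{-cw}\le\psi(r)+\psi(-r)\le1.$$

The gambler's ruin estimate gives $\psi(r_0)\ge3/4$ for some $r_0$ that depends only on $\epsilon$. Now write

$$\sum_r\pi(r)\psi(r)=\tfrac12\sum_r\pi(r)[\psi(r)+\psi(-r)]+\tfrac12\sum_{r>0}[\pi(r)-\pi(-r)][\psi(r)-\psi(-r)].$$

All terms of the last sum are nonnegative, and the term at $r_0$ is at least $cJ_\perp$. If $r$ ends at or beyond $13w$, the register at position $0$ holds $+$. This proves (E1).

*Amplification.* In each neighboring row, copy the register through a ternary tree to $3^k$ widely spaced leaves. Run a sensor at each leaf, all at the same time. Combine the outputs in the sensing row by a matching ternary tree of majority gates. For each sign, the success probabilities of the nested devices satisfy

$$g_{j+1}\ge3g_j^2-2g_j^3-Cp.$$

In terms of $e_j=g_j-\frac12$, this reads $e_{j+1}\ge\frac32e_j-2e_j^3-Cp$. By (E1), $e_0/p\to\infty$ as $J\to\infty$. The iteration therefore starts above its unstable fixed point, and a finite depth $k$ gives $g_k\ge1-Cp$. We have obtained a gate that computes the OR of the neighboring rows with failure probability $O(p)$.

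*The automaton.* Label rows by $y\in\mathbb Z^{d-1}$. Divide them into aligned blocks, indexed by $m\in\mathbb Z$, each long enough to contain the amplified sensor. Rows of even and odd coordinate sum take turns sensing each other, in alternate half-periods.

At the start of a half-period, each block of a row being sensed has a register at its center. Each block of a sensing row computes the OR of its neighbors and sends copies by wires to its two ends. An AND gate at each block boundary combines the two copies arriving there. A final wire carries its output to the center of the block on its left. The resulting input is periodic in space and time, and it implements

$$A'(m,y)=\bigwedge_{m'\in\{m,m+1\}}\ \bigvee_{y'\sim y}A(m',y').\tag{E2}$$

Errors have probability $O(p)$. They depend only on the ticks in a bounded number of nearby blocks during the same half-period. Hence any $k$ given errors all occur with probability at most $(Cp)^{k/C}$.

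We apply Toom's stability theorem [17] in the following form. Consider a monotone local rule on $\{0,1\}^{\mathbb Z^d}$ that fixes the all-one configuration and turns every configuration with finitely many zeros into it in finite time. Start from all ones, and allow deviations from the rule on a random space-time set that contains any $k$ given points with probability at most $\eta^k$. Then the probability of a zero at any given point tends to zero as $\eta\to0$, uniformly in space and time.

Under (E2), the extent in the direction $y_1$ of a finite set of $-$ sites shrinks at every iteration. The extent in the direction $m$ of a finite set of $+$ sites also shrinks at every iteration. The theorem therefore applies to the indicator that a register holds $+$, and, with the dual rule, to the indicator that it holds $-$. The space-time parity class that we do not use evolves separately, and we set its indicators to one.

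For large $J$, after a perturbation of sign $\sigma$ at time $0$, each register in use holds $\sigma$ at every half-period with probability at least $7/8$. Placing the origin at the center of an initially sensed block gives $D_0(0,kP)\ge3/4$ for all $k$.

Finally, give the input a uniformly random phase. With a probability that is positive and independent of $t$, the origin is such a center and $t$ falls within one time unit after the start of a period. By (4), we may move the perturbation back to the start of an earlier period. The two coupled networks then disagree at the origin at time $t$ with probability at least $\frac34e^{-1}$. Hence $\inf_tR(t)>0$. ∎
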